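# Artificial Traffic Fluids under Continuous Cruise Control: A Sharp Worst-Case Density Threshold for Rectangular Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karafyllis, Theodosis and Papageorgiou proposed to design lane-free traffic as an artificial fluid, on the basis of a formal limit without lateral motion. We ask which fluids can be obtained when vehicles do move laterally and convergence is required for all microscopic arrangements. The road is straight, with room for $k\ge2$ vehicles abreast.

First, we construct continuous, decentralized, collision-free cruise controllers that reproduce the smooth solutions of a prescribed one-dimensional fluid, with an explicit error. The pressure law is arbitrary. The viscosity must be positive, and the density must stay in a design range below that of one full lane.

Second, we show that the density restriction is topological. For rectangular safety zones, no continuous controller can guarantee any compression beyond the density of one lane, however wide the road. For elliptic zones, none can guarantee to compress light traffic beyond $k/\lfloor k/2\rfloor$ lanes.

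Third, for solutions that start below the density of one lane, a single initial lane assignment extends the construction to all densities below $k$ lanes.

**Keywords:** Cruise Controllers, Artificial Traffic Fluid, Lane-Free Roads, Hydrodynamic Limit, Topological Obstruction

## 1. Introduction

Automated vehicles need not follow lanes, and their driving rules are chosen by a designer. The lane-free concept of [2] draws two expectations from this: the whole width of the road can be used, and traffic can be engineered like a fluid.

Karafyllis, Theodosis and Papageorgiou [1], building on [3], gave the second expectation a mathematical form. They designed continuous decentralized cruise controllers that are safe from every initial condition, and related the controller parameters to the pressure and viscosity of a compressible fluid. They concluded that this fluid can be chosen almost freely (see also [4]). Their derivation is formal and confines the vehicles to one line. Its accuracy and the effect of lateral motion were left open.

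Rigorous limits of this kind are known for particles in single file [5], [6]. Kernel-averaged forces have been used to derive fluid equations from point particles [7] and to steer robot swarms [8]. These works do not derive a prescribed fluid from vehicles of finite size that can pass each other. For such vehicles, the forces that prevent collisions may themselves create a macroscopic pressure.

In this paper, we determine how much freedom the designer has when the guarantee must hold, as in [1], for all initial arrangements. Density is measured in lanes, one lane being a single file at the safety distance.

- **Below one lane, the fluid can be prescribed** (Section 3). For any pressure law and any positive viscosity law, we give a safe decentralized feedback that converges to every smooth solution in the design range (Theorem 1).
- **Above one lane, rectangular vehicles are incompressible in the worst case** (Section 4). This holds for every continuous controller, including centralized and dynamic ones (Theorems 2 and 3). For the elliptic safety zones of [1], the limit for initially light traffic is at most $k/\lfloor k/2\rfloor$ lanes, which is two for even $k$. Choosing among a bounded number of continuous controllers does not help.
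- **One discrete decision per vehicle recovers $k$ lanes**, for initially light traffic (Theorem 4).

The proofs are given in Section 5.

Topological obstructions to continuous feedback and motion planning are classical [9], [10], [11]. The topology of hard disks in a strip is studied in [12], [13], [14], and that of hard squares in a rectangle in [15], [16]. Our families of initial conditions are the nested cycles, or wheels, of these works.

The closest antecedent of Lemma 2 is [16], where rigid diagonal arrangements and isolated components of a level set certify nonzero homology. We tilt such diagonals out of vertical columns in an unbounded strip, and so bound the length of a platoon after an arbitrary continuous evolution. Lemma 3 uses the idea of pushing a family of curves onto a fixed skeleton, as in [17].

Theorem 1 uses the relative energy method [18]. Its new ingredient is a comparison velocity against which every collision-avoidance force has a favourable sign.

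**Notation.** We write $\langle r_i\rangle=n^{-1}\sum_{i=1}^n r_i$ and $r_+=\max(r,0)$. Subscripts $t,x,m$ denote partial derivatives. Unless stated otherwise, $C$ and $c$ are positive constants that do not depend on the number of vehicles.

## 2. Vehicular Model and Closed Loops

We consider $n$ identical vehicles of mass $1/n$, governed by the bicycle model in the form used in [1]:
$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i .\tag{2.1}$$
The distance between two vehicles is $d_{ij}=\|(x_i-x_j,\,y_i-y_j)\|$, where $p\ge1$ and
$$\|(x,y)\|=\sqrt{x^2+py^2}\qquad\text{or}\qquad \|(x,y)\|=\max(|x|,\sqrt p\,|y|).$$
The first choice gives the *elliptic* safety zones of [1]. The second gives *rectangular* zones aligned with the road.

Fix $a,L,v_{\max}>0$, $\varphi\in(0,\pi/2)$ and a set-point $v^*\in(0,v_{\max})$. The state $w=(x_i,y_i,\theta_i,v_i)_{i\le n}$ must remain in
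$$\Omega=\{w:\ |y_i|<a/n,\ \ |\theta_i|<\varphi,\ \ 0<v_i<v_{\max},\ \ d_{ij}>L/n\ \text{ for } i\ne j\}.$$
The factor $1/n$ is a choice of length unit that keeps the length of the platoon of order one. Put
$$W=2a\sqrt p/L,\qquad k=\lceil W\rceil .$$
Exactly $k$ vehicles fit abreast, and we assume $k\ge2$. One full lane has density $1/L$, and $k$ full lanes have density $k/L$.

Since $v_i>0$, we may treat $\ddot x_i,\ddot y_i$ as the inputs, through
$$F_i=\ddot x_i\cos\theta_i+\ddot y_i\sin\theta_i,\qquad u_i=(\ddot y_i\cos\theta_i-\ddot x_i\sin\theta_i)/v_i .\tag{2.2}$$
The constraints on $v_i$ and $\theta_i$ say that $(\dot x_i,\dot y_i)$ lies in a bounded open convex sector $\Sigma$.

A *closed loop* on $[0,T]$ assigns to each $w_0\in\Omega$ a solution $w(t;w_0)\in\Omega$ of (2.1) that starts at $w_0$. It is *continuous* if $(t,w_0)\mapsto w(t;w_0)$ is continuous. Every safe locally Lipschitz feedback gives a continuous closed loop. The feedback may be centralized or time-varying, and it may have continuously initialized internal states. The controllers of [1] are examples.

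A closed loop *has $N$ branches* if $\Omega$ is covered by sets $S_1,\dots,S_N$ such that its restriction to each $[0,T]\times S_l$ extends to a continuous map $[0,T]\times\overline{S_l}\to\Omega$. Closures are taken in $\Omega$. An example is a supervisor that selects one of $N$ continuous controllers by an arbitrary rule. Continuous loops are the case $N=1$.

## 3. Cruise Controllers for a Prescribed Fluid

### 3.1 Preliminaries

We prescribe a fluid of the form associated in [1] with the pseudo-relativistic controller:
$$\rho_t+(\rho v)_x=0,\qquad q(v)(v_t+vv_x)=\frac1\rho\big(\mu(\rho)g'(v)v_x-P(\rho)\big)_x-f(v-v^*).\tag{3.1}$$
A *design range* is a rectangle $[\rho_1,\rho_2]\times[v_1,v_2]$ with $0<\rho_1<\rho_2$ and $0<v_1\le v^*\le v_2<v_{\max}$. We assume that $P,\mu,q,g$ are smooth near the design range and that $\mu,q,g'>0$ on it. The function $f$ is smooth, with $rf(r)>0$ for $r\neq0$. Neither $P$ nor $\mu$ has to be monotone.

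A *motion* is a function $X\in C^3([0,T]\times[0,1])$ with $X_m>0$ and $0<X_t<v_{\max}$. Here $X(t,m)$ is the position of the fluid element that has mass $m$ behind it. We write
$$\bar s=X_m,\qquad \bar v=X_t,\qquad \rho(t,m)=1/X_m(t,m).$$
Set $\Phi'(s)=-P(1/s)$ and $K(s,v)=\mu(1/s)g'(v)/s$. A *solution* is a motion whose density and speed stay in the design range and which satisfies (3.1) with stress-free ends:
$$q(\bar v)\bar v_t=\bar\sigma_m-f(\bar v-v^*),\qquad \bar\sigma=\Phi'(\bar s)+K(\bar s,\bar v)\bar s_t,\qquad \bar\sigma(t,0)=\bar\sigma(t,1)=0 .\tag{3.2}$$

The error of the vehicles with respect to a motion is measured by
$$E^x_n(t)=\big\langle |x_i-X(t,i/n)|^2\big\rangle,\qquad E_n(t)=E_n^x(t)+\big\langle|\dot x_i-X_t(t,i/n)|^2+\dot y_i^2\big\rangle .$$
For $C_0\ge1$, let $\mathcal A_n(C_0)$ be the set of initial states with
$$\theta_i=0,\quad v_i=X_t(0,\tfrac in),\quad |x_i-X(0,\tfrac in)|\le \tfrac{C_0}n,\quad nd_{ij}\ge L+\tfrac1{C_0},\quad n|y_i|\le a-\tfrac1{C_0}.$$
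These are the microscopic arrangements of the initial macroscopic state. A sequence of closed loops *realizes* $X$ if, for every $C_0$, we have $\max_{t\le T}E_n(t)\to0$ uniformly on $\mathcal A_n(C_0)$.

### 3.2 The Controller

Suppose that $\rho_2<1/L$, and choose $L<\lambda<\lambda'<1/\rho_2$. Modify $\Phi',K,q$ outside the design range so that they are smooth everywhere, $\Phi'$ has compact support, and $K,q$ are positive everywhere and constant outside a compact set.

**Measured fields.** Let $\chi,\psi\ge0$ be smooth, even, compactly supported functions of integral one. We require $\chi\ge1/\lambda'$ on $[-\lambda/2,\lambda/2]$ and $\operatorname{supp}\psi\subset(-1,1)$. For $0<h\le1/8$, put $\psi_h=h^{-1}\psi(\cdot/h)$ and
$$\chi_i(x)=n\chi(n(x-x_i)),\qquad M(x)=\int_{-\infty}^x\langle\chi_i(\xi)\rangle\,d\xi .$$
Thus $M(x)$ is a smoothed count of the mass behind $x$. For $m\in I_h=[2h,1-2h]$, define
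$$s(m)=\int_{\mathbb R}\psi_h(m-M(x))\,dx,$$
$$b_i(m)=\int_{\mathbb R}\psi_h'(m-M(x))\chi_i(x)\,dx,\qquad c_i(m)=\int_{\mathbb R}\psi_h(m-M(x))\chi_i(x)\,dx .$$
The quantity $s$ is the measured road length per unit mass. Since $\partial s/\partial x_i=b_i/n$, its rate of change is $\dot s=\langle b_i\dot x_i\rangle$. The substitution $m'=M(x)$ gives $\langle b_i\rangle=0$ and $\langle c_i\rangle=1$. The measured speed and stress are
$$\hat v=\langle c_i\dot x_i\rangle,\qquad \sigma=\Phi'(s)+K(s,\hat v)\dot s .$$

**Barriers.** Let
$$B=\frac1n\sum_{i<j}V\big(n(x_i-x_j),n(y_i-y_j)\big)+\frac1n\sum_iU(ny_i).$$
Here $U\ge0$ is an even $C^2$ function on $(-a,a)$ with $U(0)=0$ that tends to infinity at $\pm a$. We take $V=((\lambda-L)^3-G)_+^3/G$, where
$$G(\xi,\eta)=(\|(\xi,\eta)\|-L)^3\qquad\text{or}\qquad G(\xi,\eta)=(|\xi|-L)_+^3+(\sqrt p|\eta|-L)_+^3$$
for elliptic and rectangular zones, respectively. In both cases $V$ is $C^2$ outside the safety zone, blows up at its boundary, vanishes for $\|(\xi,\eta)\|\ge\lambda$, and satisfies $\xi\,\partial_\xi V\le0$.

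Fix $\delta>0$ with $[v_1-2\delta,v_2+2\delta]\subset(0,v_{\max})$, and define on $\Sigma$
$$R(r_1,r_2)=\Big(-\log\big[(v_{\max}^2-r_1^2-r_2^2)(r_1^2\tan^2\varphi-r_2^2)\big]-C_R\Big)_+^3 .$$
This function is convex and $C^2$, and it blows up at $\partial\Sigma$. We take $C_R$ so large that $R=0$ on $[v_1-2\delta,v_2+2\delta]\times\{0\}$.

**Feedback law.** The controller is given by (2.2) and
$$\begin{aligned}
q(\dot x_i)\ddot x_i&=-f(\dot x_i-v^*)-\int_{I_h}\sigma b_i\,dm-\partial_{x_i}B-\partial_1R(\dot x_i,\dot y_i),\\
\ddot y_i&=-\dot y_i-\partial_{y_i}B-\partial_2R(\dot x_i,\dot y_i).
\end{aligned}\tag{3.3}$$
It is a static $C^1$ feedback that uses no vehicle labels and no reference trajectory. Each vehicle needs data only from the $O(nh+1)$ vehicles closest to it in road order.

### 3.3 Main Result

**Theorem 1 (Realization below one lane):** *Let the zones be elliptic or rectangular, and let $\rho_2<1/L$.*

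*(a) For every $w_0\in\Omega$, the system (2.1), (3.3) has a unique solution, which stays in $\Omega$ for all $t\ge0$. The closed loop is continuous. As $t\to\infty$, we have $v_i\to v^*$ and $\theta_i,u_i,F_i\to0$.*

*(b) For every solution $X$ of (3.2) there is a constant $C$, independent of $n$, $h$ and $w_0\in\Omega$, such that*
$$\max_{t\le T}E_n(t)\le C\Big(E_n(0)+\frac{E_n^x(0)}{h^2}+\frac{B(w_0)}n+h+\frac1{(nh)^2}\Big).\tag{3.4}$$
*In particular, for large $n$ the choice $h=n^{-2/3}$ gives $\max_{t\le T}E_n=O(n^{-2/3})$ uniformly on each $\mathcal A_n(C_0)$. Hence these loops realize $X$.*

**Remarks:**

1. Part (a) gives the safety and asymptotic properties required in [1]. Part (b) allows lateral motion and overtaking.
2. The fluids of [1] have maximal density $1/L$. Theorem 1 covers their smooth solutions as long as the viscosity is positive. It does not cover solutions that enter the free-flow region, where their viscosity vanishes.
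3. The feedback (3.3) does not belong to the two families of [1], and it uses more neighbours. We do not claim a bound on the accelerations that is uniform in $n$.

## 4. Limits on the Macroscopic Models

On a road $k$ lanes wide, one might expect a better continuous design to reach the density $k/L$. This fails already for finite platoons.

**Theorem 2 (Finite platoons):** *Let $n=Qk$. There is a compact set $\mathcal T\subset\Omega$ of states with zero headings, each made of $Q$ groups of $k$ vehicles, with the following properties. The speeds can be prescribed, and the groups can be placed arbitrarily far apart. For every $T>0$ and every continuous closed loop on $[0,T]$:*

*(a) If the zones are rectangular, some $w_0\in\mathcal T$ gives $|x_i(T)-x_j(T)|\ge L/n$ for all $i\ne j$.*

*(b) For either shape, some $w_0\in\mathcal T$ puts at least $Q\lfloor k/2\rfloor$ vehicles exactly on the centre line at time $T$.*

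*(c) For either shape, let $x=\xi$ be a cross-section ahead of all initial positions, which all vehicles reach by time $T$ from every state in $\mathcal T$. Then, for some $w_0\in\mathcal T$, the time between the first and the last crossing is at least*
$$\big(Q\lfloor k/2\rfloor-1\big)\frac{L}{nv_c},\qquad v_c=v_{\max}\sqrt{\cos^2\varphi+p\sin^2\varphi}.$$

In case (a), the platoon is at least as long as a bumper-to-bumper single file. The next theorem gives the macroscopic consequence. It applies to every motion, whatever equation the motion satisfies.

**Theorem 3 (Obstruction to compression):** *Let $X$ be a motion with $\rho(0,\cdot)<k/L$. Suppose that for some $m_0\in[0,1]$ one of the following holds:*

*(a) the zones are rectangular and $\rho(T,m_0)>\max\{\rho(0,m_0),\,1/L\}$;*

*(b) the zones are elliptic, $\rho(0,m_0)<1/L$ and $\rho(T,m_0)>k/(\lfloor k/2\rfloor L)$.*

*Then there are $C_0,c>0$ such that, for all $N\ge1$ and $n\ge C_0N$, every closed loop with $N$ branches has an initial state in $\mathcal A_n(C_0)$ with*
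$$E_n^x(T)\ge c\,N^{-3}.$$

Applying Theorem 1, or Theorem 3 at a time of maximal density, gives the threshold.

**Corollary 1 (Sharp threshold):** *Let the zones be rectangular, and let $X$ be a solution of (3.2) with $\rho(0,\cdot)<1/L$. If $\max\rho<1/L$, then continuous closed loops can realize $X$. If $\max\rho>1/L$, they cannot, whatever the value of $k\ge2$.*

The road does have room for the denser solutions, as the next result shows.

**Theorem 4 (Realization with a lane assignment):** *Let the zones be elliptic or rectangular, let $\rho_2<k/L$, and let $n$ be a multiple of $k$. There is a closed loop, independent of $X$, for which $\max_{t\le T}E_n=O(n^{-2/3})$ uniformly on each $\mathcal A_n(C_0)$, for every solution $X$ with $\rho(0,\cdot)<1/L$. On these sets, for large $n$, the loop assigns lanes at $t=0$, performs an open-loop manoeuvre of duration $2n^{-1/2}$, and then applies (3.3) in each lane.*

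**Remarks:**

1. The simulations of [1] use $a=7.2$, $p=5.11$ and $L=5.59$, so that $k=6$. On this road, no continuous controller can guarantee to compress light traffic beyond two of the six lanes.
2. Both cases of Corollary 1 occur. Take $q=1$, $g(v)=v$, $f(r)=r$, $\mu=1/\rho$ and $P=s_0-1/\rho$. For small $\epsilon>0$,
$$X=v^*t+s_0m+\epsilon(e^{-t}-e^{-\pi^2t})\cos\pi m$$
is a solution. It starts below the density $1/L$ if $s_0>L$, and it exceeds this density if $s_0$ is close to $L$.
3. Theorems 2 and 3 are worst-case statements. For a continuous loop, a large error persists on an open set of initial states, but this set may have very small probability.

## 5. Proofs

### 5.1 Realization

**Proof of Theorem 1(a):** The closed-loop vector field is $C^1$, which gives local existence, uniqueness and continuous dependence. In this part, constants may depend on $n$, $h$ and $w_0$. Let
$$H=\sum_i\Big(\int_{v^*}^{\dot x_i}(r-v^*)q(r)\,dr+\frac{\dot y_i^2}2\Big)+B+n\int_{I_h}\Phi(s)\,dm .$$
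Since $\sum_ib_i=0$ and $\sum_i\partial_{x_i}B=0$,
$$\dot H=-\sum_i\Big((\dot x_i-v^*)f(\dot x_i-v^*)+\dot y_i^2+(\dot x_i-v^*,\dot y_i)\cdot\nabla R\Big)-n\int_{I_h}K\dot s^2dm .$$
Convexity gives $(\dot x_i-v^*,\dot y_i)\cdot\nabla R\ge R\ge0$, so $\dot H\le0$. As $\Phi$ is bounded, $B$ stays bounded. The vehicles therefore stay uniformly away from collisions and from the road boundary.

It follows that all terms on the right of (3.3), except possibly $\nabla R$, are bounded. Hence, for each vehicle,
$$\tfrac{d}{dt}R\le C|\nabla R|-c|\nabla R|^2 .$$
Since $R\le2v_{\max}|\nabla R|$, the value of $R$ stays bounded too. The velocities remain in a compact subset of $\Sigma$, and the solution is global.

The derivatives of $s,b_i,c_i$ with respect to the positions are bounded. Thus the accelerations and their time derivatives are bounded. The functions $(\dot x_i-v^*)f(\dot x_i-v^*)$ and $\dot y_i^2$ are integrable, so Barbalat's lemma [19] gives $(\dot x_i,\dot y_i)\to(v^*,0)$. A second application gives $(\ddot x_i,\ddot y_i)\to0$. The claims follow from (2.2). ◁

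**Proof of Theorem 1(b):** Constants are now independent of $n,h,w_0$. Put $\varepsilon^2=h+(nh)^{-2}$. Since the speeds are bounded, $E_n(t)\le2E_n(0)+C$. We may therefore assume that $\varepsilon$ is small, that is, $h$ is small and $nh$ is large. We omit the argument $t$ and write $\|\cdot\|_2$ for the norm of $L^2(I_h)$.

*Step 1: Consequences of safety.* A stretch of road of length $O(1/n)$ contains a bounded number of vehicles. Hence $0\le M'\le C$, and $m_i:=M(x_i)$ differs by $O(1/n)$ from the rank of $x_i$ divided by $n$. Moreover, the sum
$$\dot m_i=\sum_j\chi(n(x_i-x_j))(\dot x_i-\dot x_j)\tag{5.1}$$
has a bounded number of nonzero terms.

If $\zeta$ is a $C^1$ function with $|\zeta'|\le C$, then
$$\langle b_i(m)\zeta(x_i)\rangle=\int_{\mathbb R}\psi_h(m-M(x))\zeta'(x)\,dx+O\big((nh)^{-1}\big).\tag{5.2}$$
Indeed, replacing $\zeta(x_i)$ by $\zeta(x)$ on the support of $\chi_i$ costs at most $Cn^{-1}\int|\psi_h'(m-M)|M'dx\le C/(nh)$. The remaining integral $\int\psi_h'(m-M)M'\zeta\,dx$ is integrated by parts.

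*Step 2: The comparison velocity.* Choose $\Lambda>0$ with $\Lambda(1/\rho_2-\lambda')\ge\max|\bar s_t|$, so that $\bar s_t+\Lambda\bar s\ge\Lambda\lambda'$. Let $\Pi:\mathbb R\to[v_1-2\delta,v_2+2\delta]$ be smooth and nondecreasing, with bounded derivatives, and equal to the identity on $[v_1-\delta,v_2+\delta]$. Define
$$e(x)=x-X(M(x)),\qquad \omega(x)=\Pi\big(\bar v(M(x))-\Lambda e(x)\big),$$
and put $e_i=e(x_i)$, $\omega_i=\omega(x_i)$ and $\tilde v_i=\dot x_i-\omega_i$. Then $|\omega_i-\bar v(m_i)|\le C|e_i|$, and
$$\omega'(x)=\Pi'(\cdot)\big[(\bar s_t+\Lambda\bar s)(M(x))\,M'(x)-\Lambda\big].\tag{5.3}$$
In particular, $\omega'$ is bounded.

Suppose that $|x_i-x_j|<\lambda/n$. Every point between $x_i$ and $x_j$ is within $\lambda/(2n)$ of one of them, so $M'\ge1/\lambda'$ there. By (5.3), $\omega'\ge0$ on this interval. Therefore
$$(x_i-x_j)(\omega_i-\omega_j)\ge0\qquad\text{whenever }|x_i-x_j|<\lambda/n .\tag{5.4}$$
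This is the step that needs $\rho_2<1/L$.

*Step 3: The relative energy.* Let
$$\mathcal E=\Big\langle\int_{\omega_i}^{\dot x_i}(r-\omega_i)q(r)\,dr+\frac{\dot y_i^2}2+e_i^2+\Big(m_i-\frac in\Big)^2\Big\rangle+\frac Bn+\|s-\bar s\|_2^2 .$$
The integral is comparable to $\tilde v_i^2$, so $E_n\le C\mathcal E$.

Put $\gamma_i=|\tilde v_i|+|e_i|+|\dot m_i|$. In each nonzero term of (5.1) we have $|\dot x_i-\dot x_j|\le|\tilde v_i|+|\tilde v_j|+C/n$. Hence
$$\langle\gamma_i^2\rangle\le C(\mathcal E+\varepsilon^2).$$
The derivative $\dot e_i=\dot x_i-\bar v(m_i)-\bar s(m_i)\dot m_i$ is both bounded and $O(\gamma_i)$. Since $\Pi'(\cdot)=1+O(|e_i|)$, the derivative $\dot\omega_i$ is bounded and equals $\bar v_t(m_i)+O(\gamma_i)$. Using (3.2) and (3.3), we obtain
$$\begin{aligned}
\frac d{dt}\int_{\omega_i}^{\dot x_i}(r-\omega_i)q(r)\,dr&=\tilde v_i\,q(\dot x_i)\ddot x_i-\dot\omega_i\int_{\omega_i}^{\dot x_i}q(r)\,dr\\
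&=-\tilde v_i\Big(\int_{I_h}\sigma b_i\,dm+\bar\sigma_m(m_i)+\partial_{x_i}B+\partial_1R\Big)+O(\gamma_i^2).
\end{aligned}$$

The terms of $\dot{\mathcal E}$ that contain $R$ add up to $-\langle(\dot x_i-\omega_i,\dot y_i)\cdot\nabla R\rangle$. This is nonpositive, because $R$ is convex and nonnegative and $R(\omega_i,0)=0$. The terms that contain $B$ add up to
$$\langle\omega_i\,\partial_{x_i}B\rangle=\frac1n\sum_{i<j}\partial_\xi V\big(n(x_i-x_j),n(y_i-y_j)\big)(\omega_i-\omega_j),$$
which is nonpositive by (5.4). Consequently,
$$\dot{\mathcal E}\le-\Big\langle\tilde v_i\Big(\int_{I_h}\sigma b_i\,dm+\bar\sigma_m(m_i)\Big)\Big\rangle+\frac d{dt}\|s-\bar s\|_2^2+C(\mathcal E+\varepsilon^2).\tag{5.5}$$

*Step 4: Three consistency estimates.* First, $-\int_{I_h}\bar\sigma b_i\,dm=\int\Theta(M(x))\chi_i(x)\,dx$, where
$$\Theta(m')=\int_{I_h}\bar\sigma_m(m)\psi_h(m-m')\,dm-\Big[\bar\sigma(m)\psi_h(m-m')\Big]_{m=2h}^{m=1-2h}.$$
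The boundary conditions give $\bar\sigma=O(h)$ at the ends of $I_h$, so $\Theta$ is bounded. By (3.2), $\bar\sigma_m$ is Lipschitz, so $\Theta=\bar\sigma_m+O(h)$ on $[3h,1-3h]$. Only $O(nh)$ vehicles have $m_i\notin[4h,1-4h]$. Thus
$$\Big\langle\Big(\int_{I_h}\bar\sigma b_i\,dm+\bar\sigma_m(m_i)\Big)^2\Big\rangle\le Ch .\tag{5.6}$$

Second, the weights $c_i\ge0$ satisfy $\langle c_i\rangle=1$ and $\int c_i\,dm\le1$, and they vanish for $|m-m_i|>2h$. Jensen's inequality gives
$$\|\hat v-\bar v\|_2^2\le C\langle|\dot x_i-\bar v(m_i)|^2\rangle+Ch^2\le C(\mathcal E+\varepsilon^2).\tag{5.7}$$

Third, we claim that
$$\|\langle b_i\omega_i\rangle-\bar s_t\|_2^2\le C(\mathcal E+\varepsilon^2).\tag{5.8}$$
Call $m\in I_h$ *good* if $\Lambda|e(x)|\le\delta$ whenever $|M(x)-m|<h$, and *bad* otherwise. For good $m$, we have $\Pi'=1$ at all these points. Then (5.2) and (5.3) give
$$\langle b_i\omega_i\rangle=\bar s_t-\Lambda(s-\bar s)+O(\varepsilon).$$
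For every $m$, they give $|\langle b_i\omega_i\rangle|\le C(1+|s-\bar s|)$. It remains to show that the bad set has measure at most $C\langle e_i^2\rangle$.

Suppose that $e(x)>\delta/\Lambda$ and $|M(x)-m|<h$. At least $nh/2$ vehicles satisfy $m+h\le m_i\le m+2h$. Each of them has $x_i>x$, and hence
$$e_i\ge e(x)-3h/\rho_1\ge\delta/(2\Lambda).$$
If $e(x)<-\delta/\Lambda$, we use the vehicles with $m-2h\le m_i\le m-h$ instead. So every bad $m$ satisfies
$$1\le\frac C{nh}\sum_{i:\,|m_i-m|\le2h}e_i^2 .$$
Integration over the bad set gives the required bound and proves (5.8).

*Step 5: Conclusion.* Put $\Delta=\dot s-\bar s_t$ and $K_0=\min K>0$. Then
$$\sigma-\bar\sigma=K(s,\hat v)\Delta+O(|s-\bar s|+|\hat v-\bar v|),\qquad \langle b_i\tilde v_i\rangle=\Delta-\big(\langle b_i\omega_i\rangle-\bar s_t\big).$$
By (5.6)–(5.8) and Young's inequality, the first term on the right of (5.5) is at most
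$$-\int_{I_h}(\sigma-\bar\sigma)\langle b_i\tilde v_i\rangle\,dm+C(\mathcal E+\varepsilon^2)\le-\frac{K_0}2\|\Delta\|_2^2+C(\mathcal E+\varepsilon^2).$$
The second term is at most $\frac{K_0}2\|\Delta\|_2^2+C\mathcal E$. Gronwall's inequality gives $\mathcal E(t)\le C(\mathcal E(0)+\varepsilon^2)$.

We finally estimate $\mathcal E(0)$. Sorting the $x_i$ does not increase $E_n^x$, because $X$ is increasing in $m$. By Step 1, $\langle e_i^2\rangle\le C(E_n^x+n^{-2})$. Next,
$$|m_i-i/n|\le\rho_2\big(|e_i|+|x_i-X(i/n)|\big),$$
so $\langle(m_i-i/n)^2+\tilde v_i^2\rangle\le C(E_n+n^{-2})$. Applying (5.2) to $e$ gives $s-\bar s=\langle b_ie_i\rangle+O(\varepsilon)$. Since $\langle|b_i|\rangle\le C/h$ and $\int|b_i|\,dm\le C/h$, the Cauchy–Schwarz inequality yields
$$\|\langle b_ie_i\rangle\|_2^2\le Ch^{-2}\langle e_i^2\rangle .$$
This proves (3.4). On $\mathcal A_n(C_0)$ we have $E_n(0)=O(n^{-2})$ and $B(w_0)=O(1)$, which gives the last assertion. ◁

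### 5.2 Three Topological Lemmas

In this subsection and the next, we use the coordinates $(nx/L,\ \sqrt p\,(ny+a)/L)$, again denoted by $z=(x,y)$. The road becomes $0<y<W$, with $k-1<W\le k$. Safety means $\|z_i-z_j\|>1$, where $\|\cdot\|$ is now the Euclidean norm or the maximum norm.

Fix $d$ with $1<d<W/(k-1)$, and let $o$ be a point of the centre line. A *column* at $o$ consists of $k$ points on the vertical line through $o$, spaced by $d$ and symmetric about $o$.

A *wheel* at $o$ depends on unit vectors $\alpha_2,\dots,\alpha_k$ of the norm. Its members $z_1,\dots,z_k$ are defined by
$$o_k=o,\qquad o_{j-1}=o_j-\tfrac d2\alpha_j,\qquad z_j=o_{j-1}+\tfrac{jd}2\alpha_j\quad(2\le j\le k),\qquad z_1=o_1 .$$
Induction on $j$ gives
$$\|z_i-o_j\|\le(j-1)d/2\qquad(i\le j).\tag{5.9}$$
Thus $\|z_j-z_i\|\ge jd/2-(j-2)d/2=d$ for $i<j$, and the wheel lies inside the road.

We allot to each wheel a stretch of road of length $kd$, and to each column one of length $d$, centred at $o$. A *test family* consists of wheels and columns with non-overlapping stretches, zero headings and fixed speeds. One column may be incomplete. All distances in a test family are at least $d$.

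The wheels are divided into $N$ *batches*, each with the same number $D$ of parameters. All parameters together form a torus $\mathbb T$ of dimension $ND$. We write $w_0(\alpha)$ for the state that corresponds to $\alpha\in\mathbb T$.

We use two standard facts.

- A map of nonzero degree between closed connected oriented manifolds of equal dimension is onto, and the degree is a homotopy invariant.
- Given a map from a compact metric space to a closed manifold, every homotopy of its restriction to a closed subset extends to a homotopy of the map. This is Borsuk's homotopy extension theorem [20].

In the three lemmas, a test family and a closed loop with $N$ branches are fixed.

**Lemma 1:** *Let $Y$ be the torus or the sphere of dimension $D$, and let $\Psi_1,\dots,\Psi_N:[0,1]\times\Omega\to Y$ be continuous. Suppose that $\alpha\mapsto(\Psi_l(0,w_0(\alpha)))_{l\le N}$ has nonzero degree as a map $\mathbb T\to Y^N$. Then for every $y_0\in Y$ there are $\alpha$ and $l$ such that $w_0(\alpha)\in S_l$ and $\Psi_l(1,w(T;w_0(\alpha)))=y_0$.*

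**Proof:** Let $w^l$ be the continuous extension of the $l$-th branch. On the closed set $\{\alpha:w_0(\alpha)\in\overline{S_l}\}$, consider the homotopy
$$(\tau,\alpha)\mapsto\Psi_l\big(\tau,w^l(\tau T;w_0(\alpha))\big).$$
Extend it to a homotopy on $\mathbb T$ that starts at $\Psi_l(0,w_0(\cdot))$. The $N$ final maps together form a map $\mathbb T\to Y^N$ of nonzero degree. Choose $\alpha$ that is mapped to $(y_0,\dots,y_0)$, and then $l$ with $w_0(\alpha)\in S_l$. ◁

Now let the zones be rectangular, and give each wheel $g$ a sign $\varsigma_g=\pm1$. For $\tau\in[0,1]$, we say that its members form a *$\tau$-staircase* in a state $w\in\Omega$ if
$$x_{g,j+1}-x_{g,j}=\varsigma_g\tau,\qquad y_{g,j+1}>y_{g,j}\qquad(1\le j<k).$$
Safety then forces $y_{g,j+1}-y_{g,j}>1$. As $W\le k$, it follows that
$$j-1<y_{g,j}<j .\tag{5.10}$$

Let $\Gamma_g$ be the polygonal line through the members, prolonged vertically to both edges of the road. It is a graph over $y$. By (5.10), every point of $\Gamma_g$ is at distance at most $1$ from a member. Hence every other vehicle lies strictly ahead of $\Gamma_g$ or strictly behind it.

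We call the staircase *ordered* if the vehicles that start ahead of the wheel are ahead of $\Gamma_g$, and those that start behind it are behind $\Gamma_g$.

**Lemma 2:** *For rectangular zones, there are $\alpha\in\mathbb T$ and a batch all of whose wheels form ordered $1$-staircases at time $T$. If two consecutive wheels of this batch have opposite signs, then the rearmost member of the front wheel is more than $1$ ahead of the foremost member of the rear wheel.*

**Proof:** For batch $l$, let $G_l(\tau,w)\in\mathbb R^D$ have the components $x_{g,j+1}-x_{g,j}-\varsigma_g\tau$. Let $Z_l\subset\{G_l=0\}$ be the set of $(\tau,w)\in[0,1]\times\Omega$ for which all wheels of the batch are ordered $\tau$-staircases.

On $\{G_l=0\}$, the differences $y_{g,j+1}-y_{g,j}$ never vanish. Where they are all positive, the horizontal offset of any other vehicle from $\Gamma_g$ is continuous and never vanishes. So $Z_l$ is both open and closed in $\{G_l=0\}$.

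Choose a continuous function $\eta_l\ge0$ that equals $1$ near $Z_l$ and $0$ near $\{G_l=0\}\setminus Z_l$. Put $\Psi_l=G_l/\eta_l$ where $\eta_l>0$, and $\Psi_l=\infty$ elsewhere. This is a continuous map into the sphere $\mathbb R^D\cup\{\infty\}$, and $\Psi_l^{-1}(0)=Z_l$.

We compute the degree in Lemma 1. In an initial wheel,
$$z_j-z_{j-1}=\tfrac d2\big(j\alpha_j-(j-2)\alpha_{j-1}\big),$$
where the last term is absent for $j=2$. By induction on $j$, the wheel is a $0$-staircase exactly when all $\alpha_j=(0,1)$, and it is then ordered. Thus $(0,\dots,0)$ has a single preimage.

Near this preimage we have $\alpha_j=(t_j,1)$, and the map has the components $\frac d2(jt_j-(j-2)t_{j-1})$. This is an invertible triangular linear map, so the degree is $\pm1$. Lemma 1 with $y_0=0$ proves the first assertion.

For the second, let $g$ be the rear wheel and $g'$ the front wheel. Suppose that $\varsigma_g=1$ and $\varsigma_{g'}=-1$. The two members in question both have index $k$. By (5.10) and safety, $|x_{g',k}-x_{g,k}|>1$. At the height $y_{g',k}>k-1$, the line $\Gamma_g$ has abscissa at least $x_{g,k}-1$. Since $z_{g',k}$ is ahead of $\Gamma_g$, we conclude that $x_{g',k}>x_{g,k}+1$. For the opposite signs, the same argument applies to the members with index $1$. ◁

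**Lemma 3:** *For either shape, there are $\alpha\in\mathbb T$, a batch, and $\lfloor k/2\rfloor$ members of each wheel of this batch, such that all these vehicles have mutual longitudinal distances greater than $1$ at time $T$. If $N=1$, they can be taken on the centre line.*

**Proof:** For $\beta\ge0$, let $\Xi_\beta(x,y)=(x,(y-W/2)e^{\beta x})$, which is a homeomorphism of the plane. Let $\Psi_l(\tau,w)\in(S^1)^D$ consist of the directions of the nonzero vectors
$$\Xi_{\tau\beta}(z_{g,j})-\Xi_{\tau\beta}(z_{g,1}),\qquad g\text{ in batch }l,\quad 2\le j\le k .$$
In an initial wheel, $z_j-z_1=\frac{jd}2\alpha_j+(o_{j-1}-z_1)$. By (5.9), the second term is shorter than the first. Shrinking it to zero deforms the map of Lemma 1 into a homeomorphism of tori, so its degree is $\pm1$.

Apply Lemma 1 with all directions equal to $(1,0)$. For each $\beta$ we obtain $\alpha$ and $l$, with $w_0(\alpha)\in S_l$, such that at time $T$
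$$(y_{g,j}-W/2)\,e^{\beta x_{g,j}}\ \text{ is independent of } j,\quad\text{for every wheel $g$ of batch } l.\tag{5.11}$$
Let $\beta\to\infty$ along a sequence on which $l$ is constant and $\alpha$ converges. By continuity of the $l$-th branch, the final states converge in $\Omega$.

Consider two members of a wheel of this batch that are both off the centre line in the limit. By (5.11), they lie on the same side of it, and $\beta$ times their longitudinal distance stays bounded. In the limit they therefore have the same abscissa.

An open vertical segment of length $W/2\le k/2$ holds at most $\lceil k/2\rceil$ vehicles. Hence at least $\lfloor k/2\rfloor$ members of each wheel of the batch lie on the centre line in the limit. Their mutual longitudinal distances exceed $1$, and these strict inequalities already hold for large $\beta$ in the sequence. If $N=1$, the limit is itself a final state of the loop. ◁

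**Remark:** A bound independent of the width does not require a small initial clearance. For any $1<d<W$, use wheels of $j=\lceil W/d\rceil$ vehicles, and divide the road into $r=\lceil W/\lceil j/2\rceil\rceil$ equal bands. Replace the second component of $\Xi_\beta$ by the time-$\beta x$ flow of $y'=\sin(\pi ry/W)$. In the limit, the members of a wheel that are off the dividing lines share one band and one abscissa, so there are at most $\lceil j/2\rceil$ of them. For $N=1$, at least a third of the members of every wheel thus end on the $r-1<2d$ dividing lines.

### 5.3 The Obstructions

**Proof of Theorem 2:** Let $\mathcal T$ be a test family with one batch of $Q$ wheels, alternating signs and no columns. Part (a) follows from Lemma 2, and part (b) from Lemma 3.

For (c), let $t_i(\tau)\in[0,T]$ be the root of
$$(1-\tau)t+\tau(x_i(t)-\xi)=0,\qquad \tau\in[0,1].$$
The left side is strictly increasing in $t$, nonpositive at $0$ and nonnegative at $T$. The root is therefore unique and continuous in $(\tau,\alpha)$. Put
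$$\zeta_i(\tau)=\big(x_i(t_i)-t_i,\ y_i(t_i)\big).$$
These points are distinct. Indeed, $t_i=\tau\xi-\tau(x_i(t_i)-t_i)$, so $\zeta_i=\zeta_j$ would mean a collision. At $\tau=0$ they are the initial positions, and $t_i(1)$ is the crossing time of vehicle $i$.

Repeat the degree argument and the limit in the proof of Lemma 3, with $\zeta_i(\tau)$ in place of the positions at time $\tau T$. We obtain an initial state for which, in each wheel, the members that cross off the centre line do so simultaneously and on the same side. There are at most $\lceil k/2\rceil$ of them.

Hence at least $Q\lfloor k/2\rfloor$ vehicles pass through the midpoint of the cross-section. In the original units, the norm of each velocity is at most $v_c$. Safety then requires successive passages through this point to be more than $L/(nv_c)$ apart. ◁

**Proof of Theorem 3:** Put $\ell=X_m/L$ and $\bar x_i(t)=nX(t,i/n)/L$. Then $\bar x_{i+1}-\bar x_i$ is an average of $\ell$, and $\ell(0,\cdot)>1/k$.

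*Choice of a cell.* By continuity, there are a nondegenerate interval $I\ni m_0$ and numbers $\ell_1<\ell_0$ with $\ell(0,\cdot)\ge\ell_0$ and $\ell(T,\cdot)\le\ell_1$ on $I$.

In case (a), we can arrange $1/k<\ell_1<\ell_0<1$. A *cell* consists of $Q_1$ wheels with alternating signs and, ahead of them, $Q_2$ columns. It has $\nu=k(Q_1+Q_2)$ vehicles. The ratios $(Q_1k+Q_2)/\nu$ are dense in $(1/k,1)$ and do not change when $Q_1,Q_2$ are multiplied by a common integer. We can therefore ensure that
$$\ell_1\nu<\Delta:=Q_1k+Q_2-2k,\qquad Q_1k+Q_2<\ell_0\nu .$$

In case (b), we can arrange $\ell_1<\lfloor k/2\rfloor/k$ and $\ell_0>1$. A cell is then one wheel, and we put $\nu=k$ and $\Delta=1$.

In both cases, take $d$ so close to $1$ that $d\le k\min\ell(0,\cdot)$ and the stretches of a cell have total length at most $\ell_0\nu$.

*The test family.* Among the labels $i$ with $i/n\in I$, form $N$ batches of
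$$J_0=\lfloor|I|n/(2\nu N)\rfloor$$
consecutive cells each, beginning after a label in this range that is divisible by $k$. This is possible when $n/N$ is large. Put all other labels into columns, in order.

Place the cell or column whose first label is $i+1$ so that its stretch begins at $\bar x_i(0)$. By the choice of $d$, the stretches do not overlap. With the speeds $X_t(0,i/n)$, this test family lies in $\mathcal A_n(C_0)$ for some $C_0$ independent of $n$ and $N$.

*Separated vehicles at time $T$.* In case (a), apply Lemma 2. In the resulting batch, let $\xi_r$ be the abscissa of the rearmost member of the first wheel of cell $r$.

The rearmost member of the last wheel of this cell has abscissa at least $\xi_r+(Q_1-1)k$. Since the staircases are ordered, for $r<J_0$ the $kQ_2$ column vehicles of the cell satisfy
$$\xi_r+(Q_1-1)k<x<\xi_{r+1}+k-1 .$$
At least $Q_2$ of them lie in one of the $k$ bands $j-1\le y\le j$, where their longitudinal distances exceed $1$. Hence $\xi_{r+1}-\xi_r\ge\Delta$. We have found $J=J_0$ vehicles of one batch with mutual longitudinal distances at least $\Delta$.

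In case (b), Lemma 3 gives $J=J_0\lfloor k/2\rfloor$ such vehicles.

*The error.* In both cases, the targets $\bar x_i(T)$ of these vehicles lie in an interval of length $J_0\nu\ell_1=\vartheta J\Delta$, with a fixed $\vartheta<1$. Enlarge this interval by $(1-\vartheta)J\Delta/4$ at each end. The enlarged interval contains at most $(1+\vartheta)J/2+1$ of the $J$ vehicles.

So, for large $J$, at least $(1-\vartheta)J/4$ of them miss their targets by more than $(1-\vartheta)J\Delta/4$. In the original units,
$$E_n^x(T)\ge c\,(J/n)^3\ge c'N^{-3}.$$
Increasing $C_0$ ensures that $n/N$ is large enough throughout. ◁

### 5.4 The Lane Assignment

**Proof of Theorem 4:** We return to the original units. It suffices to consider large $n$.

Relabel the vehicles in increasing order of their initial positions $x_i$, breaking ties by the old labels. On $\mathcal A_n(C_0)$, each label changes by a bounded amount. Hence
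$$|x_i-X(0,i/n)|+|v_i-X_t(0,i/n)|\le C/n .$$
Put $\tau=n^{-1/2}$, $L'=L+n^{-1/4}$ and
$$x_i^\sharp=\max_{j\le i}\big(x_j+(i-j)L'/n\big).$$
Then $x_{i+1}^\sharp-x_i^\sharp\ge L'/n$. Since $X_m(0,\cdot)\ge L'$ for large $n$, we also have $0\le x_i^\sharp-x_i\le C/n$.

Fix $k$ lane lines inside the road, more than $L/(n\sqrt p)$ apart. Let $y_i^\sharp$ be the ordinate of the line with number $i\bmod k$. Let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0\le t\le2\tau$, prescribe
$$x_i(t)=x_i+v_it+\eta(t/\tau)(x_i^\sharp-x_i),\qquad y_i(t)=y_i+\eta(t/\tau-1)(y_i^\sharp-y_i).$$
For initial states from which this is not a trajectory in $\Omega$, use any safe feedback from Theorem 1(a).

We check that the manoeuvre is safe on $\mathcal A_n(C_0)$. First omit the terms $v_it$. On $[0,\tau]$, the lateral positions are fixed, and each longitudinal distance either increases or stays at least $L'/n$. On $[\tau,2\tau]$, all longitudinal distances are at least $L'/n$. Thus $d_{ij}\ge L'/n$ throughout.

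The terms $v_it$ change $d_{ij}$ by at most $C\tau|i-j|/n$. For bounded $|i-j|$, this is less than $n^{-1/4}/n$. For $|i-j|$ above a suitable constant, the longitudinal distance is at least $(|i-j|(L-C\tau)-C)/n>L/n$. The vehicles stay on the road by convexity, and their velocities $(v_i,0)+O(\tau)$ stay in $\Sigma$. By Taylor's formula,
$$E_n^x\le Cn^{-2},\qquad E_n\le Cn^{-1}\qquad\text{on }[0,2\tau].$$

After time $2\tau$, apply (3.3) separately in each lane. Replace $(n,L)$ by $(n/k,L/k)$, measure $y$ from the lane line, and choose $h=n^{-2/3}$ and $\lambda<L$. This is allowed because $\rho_2<k/L$, and the safety distance is still $L/n$.

The barriers are even in the lateral variables, so the vehicles remain on their lines. Different lanes therefore cannot collide, and Theorem 1(a) gives safety within each lane.

The $j$-th vehicle of a lane has a label $i$ with $i/n=j/(n/k)+O(1/n)$. Moreover, $B=0$ in each lane at time $2\tau$. Estimate (3.4) on $[2\tau,T]$, whose constant is uniform in $\tau$, gives $E_n\le Cn^{-2/3}$. ◁

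## 6. Conclusions

Below the density of one lane, continuous decentralized feedback reproduces the smooth solutions of any prescribed fluid (3.1) with positive viscosity, with lateral motion allowed and for all microscopic arrangements. For rectangular safety zones and initially light traffic, this density is the exact worst-case threshold of continuous control, independently of the width of the road. A guarantee that such traffic can be compressed further needs discrete decisions, and one lane assignment per vehicle is enough.

Three questions remain open. For elliptic zones, the threshold is only located between $1$ and $k/\lfloor k/2\rfloor$ lanes. Theorem 1 does not cover vanishing viscosity or non-smooth solutions. Finally, we have not determined the density that continuous decentralized controllers can reach for typical, rather than all, arrangements.
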